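# Minimax Rates for Geodesic PCA of Distributional Data on the Real Line with the Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geodesic PCA summarizes $n$ probability distributions on the real line by a $k$-dimensional geodesically convex subset of the 2-Wasserstein space. We determine how well such a subset can be learned, in terms of excess reconstruction error on a new distribution. If the observed distributions have a bounded moment of some order $p>2$, the minimax rate is $n^{-1/2}$ for every $k$, with polynomial dependence on $k$. If only second moments are bounded, it is $n^{-2/(k-1)}$ for every $k\ge6$. Exact empirical geodesic PCA does not attain the first rate when $k\geq 10$: even for compactly supported data, every empirical minimizer can have excess risk at least of order $n^{-4/(k-1)}$. The B-spline program of Pegoraro and Beraha, with a free center and about $\sqrt n$ basis functions, attains the rate up to a factor $\sqrt{\log n}$. We remove this factor by a coarsening procedure that applies to the output of any algorithm. No smoothness, eigengap or interior-point assumption is needed.

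## 1 Introduction

When each observation is a probability distribution, a useful low-dimensional summary should itself consist of distributions. Geodesic PCA meets this requirement by fitting a geodesically convex subset of the Wasserstein space to the data. It is the reference against which faster methods are judged, and approximations to it are usually regarded as a compromise between accuracy and computing time.

This view presumes that the exact empirical solution is a good estimator. A geodesic principal component has a boundary as well as a set of directions, and both are fitted to the sample. We ask how many observations are needed to learn such a set, and whether solving the empirical problem exactly is the right way to do so.

### 1.1 Previous work on geodesic PCA

Bigot et al. (2017) introduced geodesic PCA on the real line, reduced it to a PCA constrained to a convex subset of a Hilbert space, and studied its consistency on compact intervals. Cazelles et al. (2018) gave an algorithm and compared the method with log PCA.

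Pegoraro and Beraha (2022) proposed the *projected* PCA. They also used monotone quadratic B-splines to turn geodesic PCA into an optimization problem over a polyhedral cone. The splines serve there to reduce computation, and their consistency results concern the projected methods. Campbell and Wong (2024) use step functions for the same purpose. They identify a gap in the consistency proof of Bigot et al. (2017) and repair it in finite dimensions.

Convergence rates are available for the covariance operator underlying log PCA (Xu et al., 2026). DeVore et al. (2026) study constrained low-dimensional approximation without sampling. We know of no published minimax rate for geodesic PCA.

Two lines of work in learning theory are close to ours. First, linear PCA in the unit ball of a Hilbert space has excess risk $O(\sqrt{k/n})$ (Shawe-Taylor et al., 2005; Blanchard et al., 2007). Maurer and Pontil (2010) obtain the rate $n^{-1/2}$ for linear images of a fixed codebook. These results do not cover geodesic PCA, where the shape of the convex set is also learned. Second, empirical risk minimization can be suboptimal on large classes (Birgé and Massart, 1993), notably in convex regression (Kur et al., 2024). In our problem it is suboptimal even though the minimax rate is parametric.

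### 1.2 Our contribution and outline

The table gives the worst-case excess risk for fixed $k\ge10$, when the observed distributions have bounded $p$-th moment.

| | $2<p\le\infty$ | $p=2$ |
|---|---|---|
| Minimax rate | $n^{-1/2}$ | $n^{-2/(k-1)}$ |
| Exact geodesic PCA | between $n^{-4/(k-1)}$ and $n^{-2/(k-1)}$ | $n^{-2/(k-1)}$ |
| B-spline geodesic PCA, suitable basis size | at most $\sqrt{\log n/n}$ | not considered |

The minimax and B-spline results for $p>2$ hold for every $k\ge1$.

The upper bounds rest on a property of quantile functions. Averaging them over $O(N)$ intervals preserves monotonicity, leaves only $O(N)$ constraints, and increases the squared reconstruction error by at most $O(\min\{1/N,k/N^2\})$. A nearly optimal component therefore has almost the same losses on the sample as each member of a sequence of ever simpler polyhedra. We run a chaining argument along this sequence.

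Section 2 sets up the problem, Section 3 defines the estimators, and Section 4 states the theorems. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The Wasserstein space as a convex cone

Let $H=L_2(0,1)$, with norm $\|\cdot\|$ and closed balls $B_r$ centered at zero. Let $X\subset H$ be the cone of nondecreasing functions. Sending a measure to its quantile function is an isometry from $\mathcal W_2(\mathbb R)$ onto $X$, and it maps geodesics to segments.

For $p\in[2,\infty]$ put
$$X_p=\{x\in X:\|x\|_{L_p}\le1\}.$$
This is the set of measures with $p$-th absolute moment at most one, or with support in $[-1,1]$ when $p=\infty$. Other moment bounds follow by rescaling. Let $\mathcal P_p$ be the set of Borel probability laws on $X_p$. We observe independent $x_1,\dots,x_n$ with law $P\in\mathcal P_p$, and denote their empirical law by $P_n$.

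### 2.2 Geodesic PCA and its risk

Let $\mathcal C_k$ be the family of nonempty closed convex subsets of $X$ of affine dimension at most $k$. For $C\in\mathcal C_k$, let $\Pi_C$ be the metric projection onto $C$, and define
$$f_C(x)=\|x-\Pi_Cx\|^2,\qquad R(C)=Pf_C,\qquad R_n(C)=P_nf_C,\qquad \mathcal E(C)=R(C)-\inf_{\mathcal C_k}R.$$

**Definition 1.** A set $C\in\mathcal C_k$ is an *$\eta$-minimizer* if $R_n(C)\le\inf_{\mathcal C_k}R_n+\eta$. It is a *centered $\eta$-minimizer* if it contains the barycenter $\bar x=n^{-1}\sum_i x_i$ and minimizes $R_n$ up to $\eta$ among the members of $\mathcal C_k$ containing $\bar x$. Exact geodesic PCA is the case $\eta=0$.

**Remark 1.** The centered version is the global geodesic PCA of Bigot et al. (2017) and Pegoraro and Beraha (2022). Our estimators leave the center free, as in Huckemann et al. (2010) and Vesseron et al. (2025). The benchmark $\inf_{\mathcal C_k}R$ is no larger than the risk of the population global, nested or projected component. Our upper bounds therefore hold against each of these.

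Let $\mathcal C_k^\circ$ consist of the sets in $\mathcal C_k$ that meet $B_3$. It contains every $C\in\mathcal C_k$ with $R_n(C)\le4$ or $R(C)\le4$, whereas the set $\{0\}$ has both risks at most one. For $C\in\mathcal C_k^\circ$ and $x\in B_1$,
$$f_C(x)\le16,\qquad \|\Pi_Cx\|\le5.\tag{1}$$

Unless stated otherwise, constants in $\lesssim$ depend only on $p$. Expectations of suprema are outer expectations.

## 3 Polyhedral Models in the Wasserstein Space

Throughout this section $p>2$. Put $\kappa=1/2-1/p$ and $\gamma=2/\kappa$.

### 3.1 Graded meshes

Define $\Phi_N:[0,2N]\to[0,1]$ by $\Phi_N(s)=\frac12(s/N)^\gamma$ for $s\le N$, and $\Phi_N(2N-s)=1-\Phi_N(s)$. The mesh $\mathcal M_N$ has knots $\Phi_N(0),\Phi_N(1),\dots,\Phi_N(2N)$, and it is refined by $\mathcal M_{N^2}$. Let $\mathcal G_N$ be the family of partitions into at most $4N$ intervals that refine $\mathcal M_N$ and have their knots in $\mathcal M_{N^2}$.

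An open interval $I$ is *$N$-small* if $\Phi_N^{-1}(I)$ has length at most 3. Writing $x_I$ for the mean of $x$ on $I$, set
$$\operatorname{cov}_I(x,g)=\int_I(x-x_I)(g-g_I)=\frac1{2|I|}\iint_{I\times I}(x(s)-x(t))(g(s)-g(t))\,ds\,dt.\tag{2}$$
This is nonnegative for $x,g\in X$.

**Lemma 1.** *Let $g\in X$.*

*(a) For every disjoint family of $N$-small intervals and every $x\in X_p$, we have $\sum_I\operatorname{cov}_I(x,g)\lesssim\|g\|/N$.*

*(b) There is $\pi\in\mathcal G_N$ such that $\sum_{I\in\pi}\operatorname{cov}_I(x,g)\lesssim\|g\|/N^2$ for all $x\in X_p$.*

### 3.2 Coarsening a principal component

Let $Q_\pi$ be the orthogonal projection onto the step functions of a partition $\pi$. It maps $X$ into $X$.

**Definition 2 (Coarsening).** Given $C\in\mathcal C_k^\circ$, choose $\pi\in\mathcal G_N$ minimizing $\sum_{i=1}^n\sum_{I\in\pi}\operatorname{cov}_I(x_i,\Pi_Cx_i)$, and put
$$T_NC=Q_\pi(\operatorname{aff}C)\cap X.$$

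The set $T_NC$ contains $Q_\pi C$, so it belongs to $\mathcal C_k^\circ$. It is a polyhedron with fewer than $4N$ facets.

**Lemma 2.** *Let $e_N=\min\{1/N,k/N^2\}$. There is a constant $A=A(p)$ such that, for every sample and every $C\in\mathcal C_k^\circ$,*
$$P_n(f_{T_NC}-f_C)_+\le Ae_N.$$

**Definition 3 (Coarsened component).** Let $L=\lfloor\log_2n^{1/3}\rfloor$. Put $K_L=T_{2^L}C$, and then $K_\ell=T_{2^\ell}K_{\ell+1}$ for $\ell=L-1,\dots,0$. The *coarsened component* $\mathcal TC$ is one of $K_0,\dots,K_L$ with the smallest empirical risk.

The criterion in Definition 2 is additive over cells, so dynamic programming finds $\pi$. Projecting onto each $K_\ell$ is a convex quadratic program. Thus, once the data have been projected onto $C$, computing $\mathcal TC$ takes $O(\log n)$ dynamic programs and $O(n\log n)$ convex quadratic programs.

### 3.3 Geodesic PCA with B-splines

Let $V_J$ be the space of quadratic splines with simple interior knots at $\mathcal M_N$. It has dimension $J=2N+2$. When $p=\infty$, equispaced knots may be used instead.

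A quadratic spline is nondecreasing exactly when its B-spline coefficients are nondecreasing (Pegoraro and Beraha, 2022, Proposition 4). Hence $V_J\cap X$ is defined by $J-1$ linear inequalities. Let $\mathcal S_{J,k}$ be the family of nonempty sets
$$\big(a_0+\operatorname{span}\{w_1,\dots,w_k\}\big)\cap X,\qquad a_0,w_1,\dots,w_k\in V_J.$$
Minimizing $R_n$ over $\mathcal S_{J,k}$ is the program in Proposition 5 of Pegoraro and Beraha (2022), with $a_0$ added to the optimization variables.

**Lemma 3.** *For every $C\in\mathcal C_k$ there is $C'\in\mathcal S_{J,k}$ such that $f_{C'}(x)-f_C(x)\lesssim1/J$ for all $x\in X_p$.*

## 4 Rates of Convergence

### 4.1 Polyhedral components generalize

Coarsening turns the training error of any component into a bound on the error for new observations.

**Theorem 1.** *If $p>2$, $P\in\mathcal P_p$ and $k\le n^{1/3}$, then*
$$\mathbb E\sup_{C\in\mathcal C_k^\circ}\big[R(\mathcal TC)-R_n(C)\big]\lesssim\Delta_{n,k}:=\sqrt{\frac{k\log^3(2k)}n}.$$

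Since the bound is uniform, $C$ may come from global, nested or projected PCA, or from a solver stopped at a local optimum. The spline program needs no separate coarsening step.

**Theorem 2.** *Let $p>2$ and $P\in\mathcal P_p$. If $\widehat C_J$ minimizes $R_n$ over $\mathcal S_{J,k}$ up to $\eta\le1$, then*
$$\mathbb E\,\mathcal E(\widehat C_J)\lesssim\Delta_{n,k}+\frac1J+\frac{kJ\log(2n)}n+\eta.$$

The two terms involving $J$ balance at $J\asymp\sqrt{n/(k\log n)}$, where they have order $\sqrt{k\log n/n}$.

### 4.2 Minimax rates

Let
$$\mathfrak M_p(n,k)=\inf_{\widehat C}\sup_{P\in\mathcal P_p}\mathbb E\,\mathcal E(\widehat C),$$
where the infimum is over all $\mathcal C_k$-valued estimators.

**Theorem 3.** *(i) If $p>2$, then for all $n,k\ge1$,*
$$\frac{1}{k^4\sqrt n}\lesssim\mathfrak M_p(n,k)\lesssim\sqrt{\frac{k\log^3(2k)}n}.$$
*For $k\le n^{1/3}$, the upper bound is attained by coarsening any $1/n$-minimizer.*

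*(ii) With constants depending only on $k$,*
$$\mathfrak M_2(n,k)\asymp n^{-2/(k-1)}\quad(k\ge6),\qquad\quad \frac1{\sqrt n}\lesssim\mathfrak M_2(n,k)\lesssim\frac{\log(2n)}{\sqrt n}\quad(k\le5).$$
*Every $1/n$-minimizer attains these upper bounds.*

Part (ii) shows that the parametric rate is not a general property of convex PCA for bounded data in a Hilbert space. It also shows that the condition $p>2$ cannot be weakened to $p=2$.

### 4.3 Exact geodesic PCA overfits

**Theorem 4.** *There are absolute constants $c,n_0>0$ with the following property. If $n\ge n_0$ and $10\le k\le n^{1/4}$, there are $\eta>0$ and a law $P\in\mathcal P_\infty$, uniform on $2n$ discrete measures, such that every estimator that is an $\eta$-minimizer satisfies*
$$\mathbb E\,\mathcal E(\widehat C)\ge c\,k^{-4}\,n^{-4/(k-1)}.$$
*The same holds for centered $\eta$-minimizers, even when the benchmark is restricted to sets containing the population barycenter.*

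**Remark 2.** The theorem covers all minimizers, so enlarging $\widehat C$ to $(\operatorname{aff}\widehat C)\cap X$ does not help. For $k=\lceil\log n\rceil$, exact geodesic PCA can have excess risk at least of order $(\log n)^{-4}$. The estimators of Section 3 have excess risk at most $n^{-1/2}$, up to logarithms.

**Remark 3.** By Lemma 3, the exact solution of the spline program is an $\eta$-minimizer once $J$ is large enough. For fixed $k\ge10$, letting $J\to\infty$ therefore destroys the rate in Theorem 2. The basis size acts as a regularization parameter and should not be chosen by approximation error alone.

## 5 Discussion

With any moment beyond the second, a geodesic principal component can be learned at the same rate in $n$ as a linear one. Exact empirical minimization can miss this rate by a wide margin. In the example behind Theorem 4, it fits an arbitrarily small feature of each observation. Each fitted feature adds a monotonicity constraint, and together these constraints exclude a fixed fraction of future observations. A moderate spline basis, or coarsening, removes these constraints at little cost.

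Three questions remain open. The two bounds in Theorem 3(i) differ by a polynomial in $k$. For $p>2$, we locate the exponent of exact geodesic PCA only within a factor of two, and do not decide its optimality for $6\le k\le9$. Finally, we do not know whether the rate $n^{-1/2}$ can be attained by an estimator required to pass through the empirical barycenter. We also make no claim about the cost of finding a global empirical minimizer, which Theorem 1 does not require.

## Appendix A. Proofs

### Proof of Lemma 1

Put $\rho(t)=\min(t,1-t)$ and $\sigma(s)=\min(s,2N-s)$. Then $\rho\circ\Phi_N=\frac12(\sigma/N)^\gamma$ and $\Phi_N'\le\gamma N^{-1}(\rho\circ\Phi_N)^{1-1/\gamma}$.

Let $I$ be $N$-small. If $\sigma<1$ somewhere on $\Phi_N^{-1}(I)$, then $I\subset\{\rho\le(4/N)^\gamma\}$, and we call $I$ *outer*. By the Cauchy–Schwarz and Hölder inequalities, disjoint outer intervals contribute in total at most
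$$\|x\mathbf 1_{\{\rho\le(4/N)^\gamma\}}\|\,\|g\|\lesssim N^{-\gamma\kappa}\|g\|=N^{-2}\|g\|.\tag{3}$$

Otherwise $\sigma$ varies by a factor of at most 4 on $\Phi_N^{-1}(I)$, so $|I|\lesssim N^{-1}\inf_I\rho^{1-\kappa/2}$. Introduce the weighted Stieltjes measures
$$\xi=\rho^{1/p+\kappa/4}\,dx,\qquad\omega=\rho^{1/2+\kappa/4}\,dg.$$
The two exponents add up to $1-\kappa/2$. Hence (2) gives, for an interval that is not outer,
$$\operatorname{cov}_I(x,g)\le|I|\,dx(I)\,dg(I)\lesssim N^{-1}\xi(I)\,\omega(I).\tag{4}$$
For nondecreasing $y\in L_q$ and $\theta>1/q$, Fubini's theorem and Hölder's inequality give
$$\int\rho^\theta dy=\int_0^{1/2}\theta s^{\theta-1}\big(y(1-s)-y(s)\big)\,ds\le A_{q,\theta}\|y\|_{L_q}.$$
Thus $\xi(0,1)\lesssim1$ and $\omega(0,1)\lesssim\|g\|$. Summing (4) and adding (3) proves (a).

For (b), choose at most $N-1$ quantiles of $\omega$ so that every open interval avoiding them has $\omega$-mass at most $\omega(0,1)/N$. For each quantile, add to $\mathcal M_N$ the endpoints of a closed cell of $\mathcal M_{N^2}$ containing it. The resulting partition $\pi$ lies in $\mathcal G_N$.

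The cells of $\pi$ that are cells of $\mathcal M_{N^2}$ contribute $O(\|g\|/N^2)$, by (a). The remaining open cells are $N$-small and avoid the quantiles. By (3) and (4), they also contribute $O(\|g\|/N^2)$. ∎

### Proof of Lemma 2

Put $c_i=\Pi_Cx_i$. For any partition $\pi$,
$$\|x_i-Q_\pi c_i\|^2-\|x_i-c_i\|^2=2\sum_{I\in\pi}\operatorname{cov}_I(x_i,c_i)-\|c_i-Q_\pi c_i\|^2.$$
The covariances are nonnegative, and $Q_\pi c_i\in T_NC$ for the partition in Definition 2. It therefore suffices to find one $\pi\in\mathcal G_N$ with $\sum_{I\in\pi}\operatorname{cov}_I(x_i,c_i)\lesssim e_N$ for all $i$.

The $c_i$ span a space of dimension $m\le k+1$. Choose $c_{i_1},\dots,c_{i_m}$ spanning a parallelepiped of maximal volume; this is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule, $c_i=\sum_j\theta_{ij}c_{i_j}$ with $|\theta_{ij}|\le1$. So $g=\sum_jc_{i_j}$ satisfies $g-c_i\in X$, and consequently
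$$\operatorname{cov}_I(x_i,c_i)\le\operatorname{cov}_I(x_i,g).$$
By (1), $\|g\|\le5(k+1)$. Lemma 1(b) applied to $g$ gives the bound $k/N^2$. Lemma 1(a) applied to $c_i$ gives the bound $1/N$ for the same partition. ∎

### Proof of Lemma 3

Let $\psi_1,\dots,\psi_J$ be the B-splines, so that $\psi_j\ge0$ and $\sum_j\psi_j=1$. We use the Durrmeyer-type operator
$$Sy=\sum_jy_j\psi_j,\qquad y_j=\frac{\langle y,\psi_j\rangle}{\int\psi_j}.$$
If $\psi_j$ has knots $t_j,\dots,t_{j+3}$, then $\psi_j/\int\psi_j$ is the density of $\sum_{i=0}^3\theta_it_{j+i}$, with $\theta$ uniform on the simplex (Curry and Schoenberg, 1966). These laws increase stochastically with $j$. Hence $S$ maps $X$ into $V_J\cap X$.

The operator $S$ is self-adjoint and positive semidefinite. Also $\langle y,(\mathrm{Id}-S)y\rangle=\sum_j\int\psi_j(y-y_j)^2\geq 0$, so $0\le S\le\mathrm{Id}$. Write $x-Sc=(\mathrm{Id}-S)x+S(x-c)$. The spectral theorem and convexity of the square give
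$$\|x-Sc\|^2\le\langle x,(\mathrm{Id}-S)x\rangle+\|x-c\|^2.$$

The first term on the right is at most $\sum_j\operatorname{cov}_{I_j}(x,x)$, where $I_j=(t_j,t_{j+3})$. These intervals form three disjoint families of $N$-small intervals, so the sum is $O(1/J)$ by Lemma 1(a). For $p=\infty$ and equispaced knots, use instead $\operatorname{cov}_I(x,x)\le|I|\,dx(I)$. Finally take $C'=S(\operatorname{aff}C)\cap X$, which contains $SC$. ∎

### Two lemmas for the upper bounds

Call a deterministic class $\mathcal K\subset\mathcal C_k^\circ$ *of order $N$* if, for $0<u\le1$, the functions $\{f_K:K\in\mathcal K\}$ have a $u$-net in the supremum norm on $B_1$ with log-cardinality $O(kN\log(2kN/u))$.

**Lemma 4.** *The class of all possible outputs of $T_N$ is of order $N$. The class $\mathcal S_{J,k}\cap\mathcal C_k^\circ$ is of order $J$.*

*Proof.* Let $V$ be a subspace of dimension at most $m$ in which $V\cap X$ is defined by at most $m$ linear inequalities. Let $K=W\cap X\in\mathcal C_k^\circ$, where $W\subset V$ is affine of dimension at most $k$. Write $\mathbb B$ for the unit ball of $\mathbb R^k$. John's theorem gives $c\in V$ and a linear map $G:\mathbb R^k\to V$ such that
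$$c+G\mathbb B\subset K\cap B_5\subset c+kG\mathbb B.$$
In particular $\|c\|,\|G\|\le5$.

Compose the inequalities defining $V\cap X$ with $\lambda\mapsto c+G\lambda$. They hold on $\mathbb B$, so each can be written as $\langle w_j,\lambda\rangle\le1$ with $|w_j|\le1$. Set
$$\Lambda(w)=\{\lambda\in k\mathbb B:\langle w_j,\lambda\rangle\le1\text{ for all }j\}.$$
Then $K\cap B_5\subset c+G\Lambda(w)\subset K$. By (1), $f_K$ equals the squared distance to $c+G\Lambda(w)$ on $B_1$.

If $\max_j|w_j-w_j'|\le s$ and $\lambda\in\Lambda(w)$, then $\lambda/(1+ks)\in\Lambda(w')$. Changing each of $c,G,w_j$ by at most $s$ therefore moves $c+G\Lambda(w)$ by at most $7k^2s$ in Hausdorff distance. The parameters lie in a ball of radius 5 in a normed space of dimension at most $3km$. The volume bound for covering numbers gives a $u$-net of log-cardinality $O(km\log(2k/u))$.

This proves the second assertion. For the first, take the union over the at most $(2N^2+1)^{4N}$ partitions in $\mathcal G_N$. ∎

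Now fix classes $\mathcal K_\ell$ of order $2^\ell$, for $0\le\ell\le L$. An *$\eta$-chain* is a sequence $K_0,\dots,K_j$, with $j\le L$ and $K_\ell\in\mathcal K_\ell$, such that for all $\ell<j$,
$$P_n(f_{K_\ell}-f_{K_{\ell+1}})_+\le Ae_{2^\ell},\qquad R_n(K_j)\le R_n(K_\ell)+\eta.\tag{5}$$

**Lemma 5.** *If $k2^L\le n$, then*
$$\mathbb E\sup_{\eta\text{-chains}}|R(K_j)-R_n(K_j)|\lesssim\Delta_{n,k}+\eta+\frac{k2^L\log(2n)}n.$$

*Proof.* Write $N=2^\ell$ and $h_\ell=f_{K_{\ell+1}}-f_{K_\ell}$. Since $e_{2N}\le e_N/2$, condition (5) gives
$$R_n(K_{\ell+1})\le R_n(K_j)+A\sum_{i>\ell}e_{2^i}\le R_n(K_\ell)+\eta+Ae_N.$$
Consequently
$$P_n|h_\ell|=P_nh_\ell+2P_n(h_\ell)_-\le\eta+3Ae_N.\tag{6}$$

Let $\mathcal H_\ell=\{f_{K'}-f_K:K'\in\mathcal K_{\ell+1},\,K\in\mathcal K_\ell\}$. Its members are bounded by 16, and its entropy in the supremum norm is $O(kN\log(2kN/u))$. For fixed $h\in\mathcal H_\ell$, the multiplicative Chernoff bound gives $P|h|\le2P_n|h|+128t/n$ with probability at least $1-e^{-t}$.

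Apply this to a $1/n$-net of each $\mathcal H_\ell$, allowing total failure probability $2^{-\ell-1}/n$ at level $\ell$. By (6), outside an event of probability at most $1/n$, every increment of every $\eta$-chain satisfies
$$Ph_\ell^2<\sigma_\ell^2:=A'\Big(\eta+e_N+\frac{kN\log(2n)}n\Big),$$
where $A'\ge1$ depends only on $p$. The exceptional event contributes at most $16/n$ to the expectation.

We use Lemma 3.4.2 of van der Vaart and Wellner (1996): a class of functions with $|h|\le16$ and $Ph^2<\sigma^2$ satisfies
$$\mathbb E\sup_h|(P-P_n)h|\lesssim\frac{\mathcal J}{\sqrt n}+\frac{\mathcal J^2}{\sigma^2n},\qquad\mathcal J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(u)}\,du,$$
where $N_{[\,]}$ is the bracketing number in $L_2(P)$.

Apply it to the deterministic class $\{h\in\mathcal H_\ell:Ph^2<\sigma_\ell^2\}$. Since $\sigma_\ell\ge1/N$, we have $\mathcal J\lesssim\sigma_\ell\sqrt{kN\log(2kN)}$. Level $\ell$ therefore contributes at most a constant times
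$$\sqrt{\frac{kNe_N\log(2kN)}n}+\sqrt{\frac{\eta kN\log(2n)}n}+\frac{kN\log(2n)}n.$$
As $Ne_N=\min(1,k/N)$, the first terms sum over dyadic $N$ to $O(\Delta_{n,k})$. The others sum to $O(\eta+k2^L\log(2n)/n)$.

The same inequality with $\sigma=17$ bounds the contribution of $f_{K_0}$ by $O(\sqrt{k\log(2k)/n}+k\log(2k)/n)$. The result follows from $f_{K_j}=f_{K_0}+\sum_{\ell<j}h_\ell$. ∎

### Proof of Theorem 1

Let $\mathcal TC=K_j$. By Lemmas 2 and 4, the sequence $K_0,\dots,K_j$ is a $0$-chain. Since $e_N\le\sqrt{k/N^3}$,
$$R_n(K_j)-R_n(C)\le R_n(K_L)-R_n(C)\le Ae_{2^L}\lesssim\sqrt{k/n}.$$
The last term in Lemma 5 is at most $\sqrt{k/n}\cdot\sqrt k\,n^{-1/6}\log(2n)$. The second factor is bounded when $k\le n^{1/6}$, and is $O(\log(2k))$ when $n^{1/6}<k\le n^{1/3}$. Lemma 5 now gives the claim. ∎

### Proof of Theorem 2

We have $R_n(\widehat C_J)\le2$, so $\widehat C_J\in\mathcal C_k^\circ$. Let $L=\lceil\log_2J\rceil$. If $k2^L>n$, the claim follows from (1).

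Otherwise put $K_L=\widehat C_J$ and $K_\ell=T_{2^\ell}K_{\ell+1}$ for $\ell<L$. By Lemma 3, $\widehat C_J$ is an $\eta'$-minimizer with $\eta'=\eta+O(1/J)$. Hence $K_0,\dots,K_L$ is an $\eta'$-chain. Combine Lemma 5 with $\mathbb ER_n(\widehat C_J)\le\inf_{\mathcal C_k}R+\eta'$. ∎

### Proof of the upper bounds in Theorem 3

For (i) with $k\le n^{1/3}$, apply Theorem 1 to a $1/n$-minimizer. For $k>n^{1/3}$, use the fixed set of nondecreasing step functions on $\mathcal M_{\lfloor k/2\rfloor}$. By Lemma 1(a) its risk is $O(1/k)$, and $1/k\le\sqrt{k/n}$.

For (ii), constants depend on $k$. Enclose $C\in\mathcal C_k^\circ$ in an affine space $c+U\mathbb R^k$, where $U$ is an isometry and $U^*c=0$. Then $\|c\|\le3$. Put $K=\{\lambda:c+U\lambda\in C\cap B_5\}\subset5\mathbb B$. For $x\in B_1$,
$$f_C(x)=\|x\|^2-2\langle x,c\rangle+\|c\|^2-|U^*x|^2+d(U^*x,K)^2.$$

By Sudakov's inequality, the linear functionals of norm at most 3 have $L_2(P_n)$ entropy $O(u^{-2})$. For $k\ge2$, the compact convex subsets of $5\mathbb B$ have Hausdorff entropy $O(u^{-(k-1)/2})$ (Bronshtein, 1976). For $k=1$ this entropy is logarithmic. The displayed formula is Lipschitz in $\langle x,c\rangle$, $\|c\|^2$, $U^*x$ and $K$. So the loss class has $L_2(P_n)$ entropy $O(u^{-2}+u^{-(k-1)/2})$.

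Symmetrization and Dudley's entropy bound give, for $0<\alpha\le1$,
$$\mathbb E\sup_{\mathcal C_k^\circ}|R-R_n|\lesssim\alpha+\frac1{\sqrt n}\int_\alpha^{16}\big(u^{-1}+u^{-(k-1)/4}\big)\,du.$$
Take $\alpha=n^{-2/(k-1)}$ for $k\ge6$, and $\alpha=n^{-1/2}$ for $k\le5$. ∎

### A construction for the lower bounds

The *Haar function* of an interval $I$ equals $-|I|^{-1/2}$ on its left half, $|I|^{-1/2}$ on its right half, and zero elsewhere. Its inner product with any element of $X$ is nonnegative.

Divide $(0,1/2)$ into $k$ equal intervals, with Haar functions $h_1,\dots,h_k$. Let $b_0$ be the step function that starts at zero and jumps by $1/(8k)$ at each point $j/(4k)$, $1\le j\le2k$. Put $r=1/(100k^{3/2})$. For $|a|\le2$, the function $b_0+r\sum_ja_jh_j$ jumps by at least $1/(16k)$ at each of these points.

Define the coordinates $a(y)=r^{-1}(\langle y-b_0,h_j\rangle)_{j\le k}$. They satisfy
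$$\|y-y'\|\ge r\,|a(y)-a(y')|.\tag{7}$$

We also use the following bound. For $\delta\le1$, a cap $\{u\in S^{k-1}:|u-v|\le\delta\}$ has normalized measure at most $\delta^{k-1}/2$. To see this, write the cap as a graph over a disc of radius at most $\delta$, rescale the disc, and compare with a hemisphere.

### Proof of the lower bound in Theorem 3(i)

Use the construction with $k+1$ in place of $k$, and put $\theta=1/(4\sqrt n)$. Under $P_\pm$, draw $j\in\{1,\dots,k+1\}$ with probability
$$\frac{1\pm\theta(\mathbf 1_{j=1}-\mathbf 1_{j=2})}{k+1},$$
and output $b_0+rh_j$ or $b_0-rh_j$ with equal probability. Both laws lie in $\mathcal P_\infty$.

The law $(P_++P_-)/2$ has $k+1$ covariance eigenvalues equal to $r^2/(k+1)$. Under it, every $C\in\mathcal C_k$ has risk at least $r^2/(k+1)$. Under either of $P_\pm$, omitting the least likely direction gives risk $r^2(1-\theta)/(k+1)$. The two excess risks of any $C$ therefore add up to at least $2r^2\theta/(k+1)$.

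Finally $\chi^2(P_+,P_-)\le8\theta^2$. By Pinsker's inequality, the two sample laws have total variation distance at most $1/2$. Le Cam's two-point argument gives a lower bound of order $r^2\theta/k\asymp k^{-4}n^{-1/2}$. This also proves the lower bound in (ii) for $k\le5$. ∎

### Proof of the lower bound in Theorem 3(ii)

Let $k\ge6$. Constants in this proof depend only on $k$. We choose a small $\beta\in(0,1/2]$ and then a large integer $M_0\ge6$, both depending only on $k$. Put
$$M=M_0n,\qquad\delta=\tfrac13M^{-1/(k-1)},\qquad\tau=\delta^2/2.$$

*Step 1: a Euclidean model.* Let $I_m=(1-2^{-m},1-2^{-m-1})$ for $1\le m\le2M$, with Haar functions $g_m$, and let $I_{2M+1}=(1-2^{-2M-1},1)$. With $s=r/\sqrt{2M}$, define
$$q(a,y)=b_0+20s\sum_{m=1}^{2M+1}2^{m/2}\mathbf 1_{I_m}+r\sum_{j=1}^ka_jh_j+s\sum_{m=1}^{2M}y_mg_m.$$

If $|a|\le2$ and $y\in[0,2]^{2M}$, then $q(a,y)\in X_2$. Indeed, its norm is at most $1/4+24r$. Its jumps on $(0,1/2]$ and at the midpoints of the $I_m$ are nonnegative. Its jump between $I_m$ and $I_{m+1}$ is at least $s2^{m/2}(20(\sqrt2-1)-2\sqrt2-4)>0$.

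Give $E=\mathbb R^k\times\mathbb R^{2M}$ the squared norm $|a|^2+\operatorname{avg}_my_m^2$, where $\operatorname{avg}_m$ is the mean over $m\le2M$. The map $q$ multiplies distances by $r$. Project any $C\in\mathcal C_k$ orthogonally onto $q(E)$, pass to coordinates, and take the closure. The result is a convex set $\widetilde C\subset\{y\ge0\}$ of dimension at most $k$, with
$$f_C(q(z))\ge r^2d(z,\widetilde C)^2\qquad(z\in E).$$

*Step 2: the prior.* By the cap bound, there are $M$ unit vectors at mutual distances at least $3\delta$. Give each a partner on the sphere at distance exactly $\delta$. This yields $M$ pairs, forming a $\delta$-separated family $v_1,\dots,v_{2M}$. Put
$$\varphi_m(a)=1-\langle v_m,a\rangle,\qquad Y(a)=(a,\varphi(a))\in E.$$

Let $o_0=0$, and let $o_1,\dots,o_k$ be one half of the standard basis vectors. Let $\theta_0,\dots,\theta_k$ be the barycentric coordinates for these points. Define $\nu_j\in E$ to have $y$-coordinates $-\beta\theta_j(v_m)$ and $a$-coordinate $-\beta\operatorname{avg}_m\theta_j(v_m)v_m$. Then $|\nu_j|\lesssim\beta$, and $\nu_j$ is orthogonal to every difference $Y(a)-Y(a')$. For each affine map $\chi:\mathbb R^k\to\mathbb R^{2M}$,
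$$-2\sum_{j=0}^k\big\langle\nu_j,(0,\chi(o_j))\big\rangle=2\beta\operatorname{avg}_m\chi_m(v_m).\tag{8}$$

Set $z_j=Y(o_j)+\nu_j$ and $w_m=((1+\beta)v_m,\varphi(v_m))$. For small $\beta$, their images under $q$ lie in $X_2$.

Select one index from each pair, independently and uniformly. Let $P$ give mass $1/(k+2)$ to each $q(z_j)$, and spread the remaining mass $1/(k+2)$ uniformly over the selected $q(w_m)$. Put $\Lambda_0=\sum_j|\nu_j|^2+\beta^2$.

*Step 3: the optimal risk.* Let $\chi_m=0$ for selected $m$ and $\chi_m=-\tau$ otherwise. Consider the points $Y(a)+(0,\chi)$, where $a$ is an $o_j$ or a selected $v_m$. By separation, their $y$-coordinates lie in $[0,2]$. The image under $q$ of their convex hull therefore belongs to $\mathcal C_k$. Using (8),
$$\frac{k+2}{r^2}\inf_{\mathcal C_k}R\le\Lambda_0-\beta\tau+\frac{k+2}2\tau^2.\tag{9}$$

*Step 4: the risk of an estimator.* Condition on the sample. If a member of the pair containing $m$ was observed, let $\iota(m)$ be that member. Otherwise let $\iota(m)=m$. At most $n$ indices have $\iota(m)\ne m$. The selections in unobserved pairs remain uniform, so the posterior mean of $(k+2)R(C)/r^2$ is at least
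$$\Lambda=\sum_jd(z_j,\widetilde C)^2+\operatorname{avg}_md(w_{\iota(m)},\widetilde C)^2.$$
We show that every $C\in\mathcal C_k$ satisfies
$$\Lambda\ge\Lambda_0-\beta\tau/2.\tag{10}$$

We may assume $\Lambda\le\Lambda_0$. Let $c_j$ be the projection of $z_j$ onto $\widetilde C$, let $a_j'$ be its $a$-coordinate, and put $D^2=\sum_j|c_j-Y(o_j)|^2$. Then $D\lesssim\beta$. For small $\beta$, the $a_j'$ are affinely independent, and their barycentric coordinates have bounded gradients. Hence
$$\operatorname{aff}\widetilde C=\{Y(a)+(0,\chi(a)):a\in\mathbb R^k\}$$
for some affine map $\chi$. Since $|c_j-Y(a_j')|\lesssim D$, the slopes $G_m=|\nabla\chi_m|$ satisfy $\operatorname{avg}_mG_m^2\lesssim D^2$.

By orthogonality,
$$\langle\nu_j,c_j-Y(o_j)\rangle=\langle\nu_j,(0,\chi(a_j'))\rangle=\langle\nu_j,(0,\chi(o_j))\rangle+O(\beta D^2).$$
Expanding $|z_j-c_j|^2$ and using (8) gives
$$\sum_jd(z_j,\widetilde C)^2\ge\sum_j|\nu_j|^2+2\beta\operatorname{avg}_m\chi_m(v_m)+(1-O(\beta))D^2.\tag{11}$$

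Next fix $m$, and write $v=v_{\iota(m)}$ and $\delta_m=|v-v_m|\in\{0,\delta\}$. Let the projection of $w_{\iota(m)}$ onto $\widetilde C$ have $a$-coordinate $v+t$. Its $m$-th $y$-coordinate is $\varphi_m(v+t)+\chi_m(v+t)$, which is nonnegative. This implies
$$\langle v,t\rangle\le\chi_m(v_m)+\tfrac12\delta_m^2+G_m\delta_m+(G_m+\delta_m)|t|.$$
Minimizing the resulting quadratic in $|t|$ and using $\beta\le1/2$, we obtain
$$d(w_{\iota(m)},\widetilde C)^2\ge|\beta v-t|^2\ge\beta^2-2\beta\chi_m(v_m)-3\beta\delta_m^2-2\beta G_m^2.\tag{12}$$

Average (12) over $m$ and add (11). The terms in $\chi_m(v_m)$ cancel. For small $\beta$, the term in $D^2$ absorbs the terms in $G_m^2$. Finally $\operatorname{avg}_m\delta_m^2\le\tau n/M\le\tau/6$. This proves (10).

Choose $M_0$ so that $(k+2)\tau\le\beta/2$. By (9) and (10), the Bayes excess risk is at least $r^2\beta\tau/(4(k+2))$, which has order $n^{-2/(k-1)}$. ∎

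### Proof of Theorem 4

Put
$$\delta=(10n)^{-1/(k-1)},\qquad\tau=\delta^2/4,\qquad\zeta=13(k+1)/\sqrt n.$$
In the stated range, $\zeta/\tau=O(n^{-1/36})$. By the choice of $n_0$, we may assume that this ratio is below any given absolute constant. We treat free and centered minimizers together.

*Step 1: a configuration on the sphere.* Draw $u_1,\dots,u_n$ independently and uniformly from $S^{k-1}$. Put $u_{-i}=-u_i$ and $\mathcal I=\{\pm1,\dots,\pm n\}$. Call $i$ *isolated* if $|u_i-u_j|\ge\delta$ for all $j\ne i$. Then $i$ is isolated exactly when $-i$ is. By the cap bound, each index is isolated with probability at least $9/10$.

Let $z(a)=(1,\sqrt k\,a)$, and let $\Gamma$ be the mean of $z(u_i)z(u_i)^\top$ over $\mathcal I$. Then $\mathbb E\|\Gamma-\mathrm{Id}\|_F^2\le(k+1)^2/n$. By Markov's inequality, we can fix a configuration in which at least half of the indices are isolated and $\|\Gamma-\mathrm{Id}\|_F\le2(k+1)/\sqrt n$.

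Now sample $i_1,\dots,i_n$ independently and uniformly from $\mathcal I$. By Markov's inequality again, the event
$$\Omega=\Big\{\Big\|\frac1n\sum_lz(u_{i_l})z(u_{i_l})^\top-\mathrm{Id}\Big\|_F\le\frac{12(k+1)}{\sqrt n}\Big\}$$
has probability at least $0.99$.

Call $i$ *exposed* if it is isolated, it is sampled exactly once, and $-i$ is not sampled. An isolated index is exposed with probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$. Hence
$$\mathbb E\Big[\mathbf 1_\Omega\,\frac{\#\{\text{exposed indices}\}}{2n}\Big]\ge0.08.\tag{13}$$

*Step 2: the law.* Divide $(1/2,1)$ into $2n$ equal intervals, with Haar functions $g_i$, $i\in\mathcal I$. Obtain $b$ from $b_0$ by adding a jump of $1/(8n)$ between consecutive intervals. Let $P$ be uniform on
$$x^{(i)}=b+r\sum_{j=1}^ku_{ij}h_j+\varepsilon g_i,\qquad i\in\mathcal I.$$
Here $\varepsilon>0$ is sufficiently small in terms of $n$ and $k$, and constants in $O(\varepsilon)$ may depend on $n$ and $k$. These functions lie in $X_\infty$. Put $x_l=x^{(i_l)}$ and $\eta=\varepsilon^3$.

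For $w\in\operatorname{conv}\{g_i\}$, the set $\{b+r\sum_ja_jh_j+\varepsilon w:|a|\le1\}$ belongs to $\mathcal C_k$ and is within $2\varepsilon$ of each $x^{(i)}$. A suitable $w$ makes it contain the empirical barycenter, or the population barycenter. Thus all the optimal risks in the theorem, empirical and population, are at most $4\varepsilon^2$.

Fix a sample in $\Omega$ and a free or centered $\eta$-minimizer $C$. Put $c_l=\Pi_Cx_l$, $a_l=a(c_l)$ and $\bar a=a(\bar x)$. Then $\|c_l-x_l\|=O(\varepsilon)$ and $a_l=u_{i_l}+O(\varepsilon)$.

On affine functions $\chi:\mathbb R^k\to\mathbb R$, define two inner products by their squared norms,
$$\|\chi\|_*^2=\chi(0)^2+\frac{|\nabla\chi|^2}k,\qquad\|\chi\|_n^2=\frac1n\sum_l\chi(a_l)^2.$$
For small $\varepsilon$, the definition of $\Omega$ gives
$$|\langle\chi,\chi'\rangle_n-\langle\chi,\chi'\rangle_*|\le\zeta\|\chi\|_*\|\chi'\|_*,\qquad|\chi(\bar a)-\chi(0)|\le\zeta\|\chi\|_*.\tag{14}$$
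In particular, the $a_l$ affinely span $\mathbb R^k$. So $a(\cdot)$ maps $\operatorname{aff}C$ bijectively onto $\mathbb R^k$. Denote its inverse by $Y$.

*Step 3: optimality in one coordinate.* Fix an exposed index $i=i_{l_0}$, and write $u=u_i$ and $v=-u$. Define
$$\varphi(a)=\frac n\varepsilon\langle Y(a),g_i\rangle,\qquad F(\chi)=\|\chi\|_n^2-2\chi(a_{l_0}).$$
The affine function $\varphi$ is nonnegative on $a(C)$. The coordinate $g_i$ contributes $\varepsilon^2/n+\varepsilon^2F(\varphi)/n^2$ to $R_n(C)$.

In the centered case, call $\chi$ *admissible* if $\chi(\bar a)=1$. In the free case, call every affine $\chi$ admissible. The function $\varphi$ is admissible, since $\langle\bar x,g_i\rangle=\varepsilon/n$.

We claim that if $\chi$ is admissible, $\|\chi\|_*\le10$, and $\chi(a_l)\ge0$ for all $l$, then
$$F(\varphi)\le F(\chi)+n^2\varepsilon.\tag{15}$$

To prove this, let $Q$ average over the halves of all $k+2n$ intervals, and put
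$$Y'(a)=QY(a)+\frac\varepsilon n\big(\chi(a)-\varphi(a)\big)g_i.$$
The step function $Y'(a_l)$ is uniformly within $O(\varepsilon)$ of $x_l$, so it jumps upward wherever $b$ does. Its remaining jumps are positive multiples of $\chi(a_l)$ or of $\langle c_l,g_{i'}\rangle$ with $i'\ne i$. These are nonnegative, so $Y'(a_l)\in X$. In the centered case we also have $Y'(\bar a)=\bar x$.

The convex hull of the $Y'(a_l)$, together with $\bar x$ in the centered case, is therefore a competitor. Since $Qx_l=x_l$, its empirical risk is at most $R_n(C)+\varepsilon^2(F(\chi)-F(\varphi))/n^2$. As $\eta=\varepsilon^3$, (15) follows.

*Step 4: the constraint excludes $v$.* Let $\alpha=1$ in the centered case and $\alpha=2k/(k+1)$ in the free case. Put
$$\varphi_0(a)=\alpha(1+\langle u,a\rangle),\qquad\lambda=2-2\alpha/k\in[1,2].$$
Then $\varphi_0(v)=0$ and $\|\varphi_0\|_*\le2$. For every affine $h$,
$$2\langle\varphi_0,h\rangle_*-2h(u)=\lambda h(v)+(2\alpha-2-\lambda)h(0).$$

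In the free case the last coefficient vanishes. In the centered case, if $\varphi_0+h$ is admissible, then (14) gives $|h(0)|\le\zeta(2+\|h\|_*)$. For small $\varepsilon$ we also have $|h(a_{l_0})-h(u)|\le\zeta\|h\|_*$. Thus, whenever $\varphi_0+h$ is admissible,
$$F(\varphi_0+h)-F(\varphi_0)=\|h\|_*^2+\lambda h(v)+O\big(\zeta(1+\|h\|_*^2)\big),\tag{16}$$
with an absolute implied constant.

Take $\chi=\varphi_0+\tau\langle u,\cdot\rangle+s$, where $s=0$ in the free case and $s=-(1+\tau)\langle u,\bar a\rangle$ in the centered case. Then $\chi$ is admissible and $|s|\le2\zeta$. Since $-i$ is isolated and not sampled,
$$1+\langle u,u_{i_l}\rangle=\tfrac12|u_{i_l}-v|^2\ge2\tau\qquad\text{for all }l.$$
So $\chi(u_{i_l})\ge\tau-2\zeta\ge\tau/2$, and $\chi(a_l)\ge0$ for small $\varepsilon$. By (16),
$$F(\chi)-F(\varphi_0)\le\tau^2/k-\tau+O(\zeta)\le-\tau/2.$$

Now apply (15), and then (16) with $h=\varphi-\varphi_0$. For small $\varepsilon$ and small $\zeta/\tau$, this gives
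$$\tfrac12\|\varphi-\varphi_0\|_*^2+\lambda\varphi(v)\le-\tau/4.$$
Hence $D:=-\varphi(v)\ge\tau/8$ and $\|\varphi-\varphi_0\|_*^2\le4D$. In particular $|\nabla\varphi|\le2+2\sqrt{kD}$. Since $\varphi\ge0$ on $a(C)$,
$$d(v,a(C))\ge\frac D{2+2\sqrt{kD}}\ge\frac\tau{32\sqrt k}.$$

By (7), $f_C(x^{(-i)})\ge r^2\tau^2/(1024k)$ for every exposed $i$. With (13), the expected excess risk is at least
$$0.08\,\frac{r^2\tau^2}{1024k}-4\varepsilon^2.$$
For small $\varepsilon$, this is at least $c\,k^{-4}n^{-4/(k-1)}$. ∎
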